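\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Gam}{\mathrm{Gamma}}
\newcommand{\Var}{\mathrm{Var}}
\allowdisplaybreaks

\begin{document}

\title{A Sharp Threshold for Detecting Rich-Get-Richer Feedback in Affine Preferential Attachment Networks with a Changepoint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Likelihood methods for preferential attachment assume that edges attract further edges. We ask when this can be established from data. The full history of a network with $n$ nodes and one edge per arrival is observed. The null hypothesis is that attachments are independent given arbitrary latent, time-varying probabilities, none of which exceeds $n^{-1/2}$ outside the oldest $n/\log n$ nodes. Under the alternative, the network follows the affine model and the offset moves from $\delta$ to $\delta-\Delta$ for the last $m$ arrivals. Here $m\to\infty$, $m\le n/4$, and the offsets stay in a compact subset of $(-1,\infty)$. If $\Delta\le0$, every test is asymptotically powerless. If $\Delta>0$, the feedback becomes detectable at the critical size
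\[
\Delta^\star=\min\{\sqrt n/m,\ j_\delta^2/\log m\},
\]
where $j_\delta$ is the first positive zero of the Bessel function $J_\delta$. The first term is sharp in order, and the second is sharp including its constant. The tests that attain the threshold have finite-sample level. For Bernstein attachment functions, which include the sublinear powers, and finitely many changepoints at fixed fractions of $n$, we also determine exactly which changes expose the feedback.
\end{abstract}

\section{Introduction}

When attention in a social network concentrates on a few users, two explanations are available. Each retweet may make the next one more likely. Alternatively, some users may simply be more attractive, for reasons that the analyst does not see and that shift with the news. The two explanations make different predictions about interventions: an edge handed to a user brings further edges under the first and none under the second. Telling them apart is the network form of Feller's problem of true and apparent contagion \cite{feller}.

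The preferential attachment (PA) model \cite{ba} formalizes the first explanation, and fitness models \cite{caldarelli} formalize the second. Inference within the PA model is well developed. Maximum likelihood estimation was studied in \cite{gao}, and changepoints in \cite{bbc,bjn}. Cirkovic, Wang and Zhang \cite{cwz} gave a likelihood theory for changes in the offset of the affine model, and found that the fitted offset of a retweet network falls around the announcement of the Higgs boson. A fixed change that affects the last $m$ arrivals can be detected from the history as soon as $m\to\infty$ \cite{kng}, while the threshold for the final snapshot is $m\asymp\sqrt n$ \cite{bet,dgx}. These results compare one PA model with another. Joint estimation of attachment and fitness, as in \cite{pham}, takes each node's fitness to be constant in time.

There is a good reason why the feedback itself is usually assumed. A linear birth process is a mixed Poisson process \cite{cane,kendall}, and accordingly the edges of an affine PA network are independent given latent node weights \cite{bbcs}. Without a changepoint, even the complete history cannot show that the rich get richer. One might expect a changepoint to be of no help, since an external shock could equally well have altered the latent weights.

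We show that this expectation is right in one direction only. An increase of the offset can be reproduced exactly by a shock to the latent weights. A decrease cannot, however the weights are allowed to vary, provided they do not come close to dictating individual edges. Our main result, Theorem~\ref{thm:main}, finds how large the decrease $\Delta$ must be when the network has one edge per arrival and $m\le n/4$ arrivals follow the change. There are two routes to detection. One uses nodes that are chosen twice, and it needs $m\Delta\gg\sqrt n$. The other uses only the degrees of the chosen nodes, and it needs $\Delta\log m$ to exceed the square of a Bessel zero. When both quantities are below their critical values, we construct a model without feedback that imitates the network in total variation. Theorem~\ref{thm:general} then identifies the revealing changepoints for a class of attachment functions that contains the usual sublinear families.

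Section~\ref{sec:model} sets up the two competing models. Section~\ref{sec:detect} states the threshold and gives the tests. Section~\ref{sec:multiple} treats nonlinear attachment with several changepoints, and Section~\ref{sec:conclusion} lists what remains open. Proofs are in the appendix.

\section{Network Modeling}\label{sec:model}

\subsection{Preferential attachment with a changepoint}

As in \cite{cwz}, $G(2)$ consists of two nodes joined by two edges. At step $k\ge3$, node $k$ attaches to a node $v_k<k$, and we say that $v_k$ is \emph{hit}. We observe $v_3,\dots,v_n$ and write $\cF_k=\sigma(v_3,\dots,v_k)$. Let $H_v(k)$ be the degree of $v$ in $G(k)$ minus one. For $v\ge3$ this is the number of hits received, and $\sum_{v\le k}H_v(k)=k$. Given attachment functions $f_k:\{0,1,\dots\}\to(0,\infty)$, the PA rule is
\begin{equation}\label{eq:pa}
\PP(v_k=v\mid\cF_{k-1})=\frac{f_k(H_v(k-1))}{S_k},\qquad S_k=\sum_{w<k}f_k(H_w(k-1)).
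\end{equation}
We write $P_n$ for the law of $(v_3,\dots,v_n)$. Every model below satisfies, for some constant $K\ge1$,
\begin{equation}\label{eq:K}
K^{-1}\le f_k(i)\le K(i+1),\qquad\text{so that}\qquad (k-1)/K\le S_k\le 2K(k-1).
\end{equation}

The affine model PA$(\delta)$, $\delta>-1$, has $f_k(i)=i+\alpha$ with $\alpha=1+\delta$. Its normalizer $S_k=(1+\alpha)(k-1)$ is deterministic. In the \emph{affine changepoint model}, steps $k\le\tau=n-m$ use the offset $\delta_1$, and the last $m$ steps use $\delta_2=\delta_1-\Delta$. We put $\alpha_i=1+\delta_i$ and always assume that
\begin{equation}\label{eq:regime}
\delta_1>-1\text{ is fixed},\quad m\to\infty,\quad m\le n/4,\quad \delta_2\text{ stays in a compact subset of }(-1,\infty).
\end{equation}
Both $m$ and $\Delta$ may depend on $n$.

\subsection{Birth-immigration processes}\label{sec:birth}

Let $\Gam(a)$ be the gamma law with shape $a$ and unit scale. Given $\Gamma\sim\Gam(a)$, let $\xi$ be a Poisson process with intensity $\Gamma e^t$. As a function of $\Gamma$, the likelihood of its path on $[0,t]$ is proportional to $\Gamma^{\xi(t)}\exp\{-\Gamma(e^t-1)\}$. Therefore
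\begin{equation}\label{eq:post}
\Gamma e^t\ \big|\ (\xi(t'))_{t'\le t}\ \sim\ \Gam(a+\xi(t)),
\end{equation}
and $\xi$ is the Markov process that jumps from $i$ to $i+1$ at rate $i+a$ \cite{kendall}. Give each node an independent copy of $\xi$ with $a=\alpha$ (with $a=\alpha+1$ for the two initial nodes), and let every jump create a new node. The resulting network is PA$(\delta)$ \cite{ags}. The gaps $\sigma_k-\sigma_{k-1}$ between arrival times are independent exponentials with rates $S_k$.

\subsection{Feedback-free models}

A \emph{feedback-free model} first draws an array $\pi=(\pi_k)_{k=3}^n$, where $\pi_k$ is a probability vector on $\{1,\dots,k-1\}$. Given $\pi$, the targets $v_k$ are independent, with $v_k\sim\pi_k$. The law of $\pi$ is arbitrary. It may encode fitness, aging, latent communities and news shocks, with any dependence across nodes and times. The one thing excluded is an effect of a realized edge on later choices.

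Some restriction is needed, since every network law is a mixture of point masses. We let $\cQ_n(\epsilon)$ be the set of laws of feedback-free models in which, almost surely,
\begin{equation}\label{eq:cap}
\pi_k(v)\le\epsilon\qquad\text{whenever } n/\log n<v<k\le n.
\end{equation}
The oldest nodes are exempt so that the null hypothesis can contain hubs. A typical attachment probability is of order $1/n$, so the choice $\epsilon=n^{-1/2}$ leaves a great deal of freedom.

\section{Feedback detection}\label{sec:detect}

\subsection{The detection threshold}

Consider the hypotheses
\begin{align*}
H_0:&\ \text{the law of the graph sequence belongs to }\cQ_n(\epsilon),\\
H_A:&\ \text{the law of the graph sequence is }P_n.
\end{align*}
The smallest sum of error probabilities over all tests $\varphi$ is
\[
\cR_n(\epsilon)=\inf_\varphi\Big\{\sup_{Q\in\cQ_n(\epsilon)}\E_Q\varphi+\E_{P_n}(1-\varphi)\Big\}.
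\]
Let $j_\delta$ be the first positive zero of the Bessel function $J_\delta$.

\begin{theorem}\label{thm:main}
Let $P_n$ be the affine changepoint model under \eqref{eq:regime}, and let $(\log n)^3/n\le\epsilon_n\le n^{-1/2}$.
\begin{itemize}
\item[(a)] If $\Delta\le0$, then $\cR_n(\epsilon_n)\to1$.
\item[(b)] If $m\Delta/\sqrt n\to\infty$, or if $\liminf\Delta\log m>j_{\delta_1}^2$, then $\cR_n(\epsilon_n)\to0$.
\item[(c)] Suppose that $\Delta>0$ and $\limsup\Delta\log m<j_{\delta_1}^2$. If $m\Delta/\sqrt n\to0$, then $\cR_n(\epsilon_n)\to1$. If $m\Delta/\sqrt n$ is bounded, then $\liminf\cR_n(\epsilon_n)>0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{pf:main}. The threshold does not depend on where $\epsilon_n$ lies in the stated range. For a network that starts as a Barab\'asi--Albert process, the constant is $j_0^2=5.783\ldots$.

A drop of fixed size thus reveals the feedback as soon as $m\to\infty$, which is as soon as the change can be seen at all. Small drops behave quite differently. Each arrival carries information of order $\Delta^2$ about the change, so a drop of $n^{-1/10}$ is visible after about $n^{1/5}$ arrivals. By Theorem~\ref{thm:main}, about $n^{3/5}$ arrivals are needed to rule out a latent explanation. The factor $\sqrt n$ arises here although the whole history is observed.

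\subsection{Pair test}

Let $\cL(k)=\{v: n/\log n<v\le k,\ H_v(k)=0\}$ be the set of non-exempt leaves of $G(k)$. For an integer $1\le s\le n/4$, divide the last $3s$ steps into a window $I=(n-3s,n-2s]$, a gap, and a window $J=(n-s,n]$. Let $M_{ab}$ be the number of nodes of $\cL(n-3s)$ with $a$ hits in $I$, none in the gap and $b$ in $J$. Let $W$ be the number of nodes of $\cL(n-3s)$ with at least two hits in total.

Latent heterogeneity tends to place the two hits of a node in the same window. Up to small errors it forces $M_{11}^2\le4M_{20}M_{02}$. This is the Cauchy--Schwarz inequality whose violation Clauser \cite{clauser} used to show that photon counts are not driven by a random intensity. For $u\ge1$, put $B=u(\sqrt W+u)+s/\sqrt n$ and reject $H_0$ when
\begin{equation}\label{eq:pair}
M_{11}-B>2\sqrt{(M_{20}+B)(M_{02}+B)}.
\end{equation}

\begin{theorem}\label{thm:pair}
The test \eqref{eq:pair} has level at most $20/u^2$ on $\cQ_n(n^{-1/2})$. Under \eqref{eq:regime} with $\Delta>0$, its power tends to one if $m/2\le s\le m$ and $u=o(m\Delta/\sqrt n)$.
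\end{theorem}

\subsection{Laguerre test}

When $m\ll\sqrt n$, the counts $M_{20},M_{11},M_{02}$ are zero with high probability. Feedback can still be detected, because the degrees retain the imprint of the old offset. As a first example, a Poisson variable with mean $x$ is even with probability $(1+e^{-2x})/2$. Without feedback, a chosen node should therefore have an even number of earlier hits at least half of the time. We refine this observation with the band-limited filters used in quantum optics \cite{kiesel}.

Write $(a)_l=a(a+1)\cdots(a+l-1)$ and, for $\alpha>0$,
\begin{equation}\label{eq:J}
\cJ_\alpha(x)=\sum_{l\ge0}\frac{(-x)^l}{l!\,(\alpha)_l}=\Gamma(\alpha)x^{(1-\alpha)/2}J_{\alpha-1}(2\sqrt x).
\end{equation}
A \emph{filter} is a function $\phi:[0,\infty)\to[0,\infty)$ that decays faster than every power and has the form
\[
\phi(x)=\int_0^1\cJ_1(\omega x)\hat\phi(\omega)\,d\omega,\qquad\int_0^1|\hat\phi(\omega)|\,d\omega\le1 .
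\]
Choose a filter, an integer $2\le s\le\sqrt n$ and a number $\eta\in[1/\log n,1/4]$. With $L_d$ the Laguerre polynomial, set
\[
\kappa=(1-\eta)\log s,\qquad\Phi(d)=\int_0^1L_d(\kappa\omega)\hat\phi(\omega)\,d\omega .
\]
The classical relations $|L_d(\omega)|\le e^{\omega/2}$ and $\sum_dL_d(\omega)x^d/d!=e^x\cJ_1(\omega x)$ \cite[Ch.~22]{as} give
\begin{equation}\label{eq:Phi}
\|\Phi\|_\infty\le s^{(1-\eta)/2},\qquad\E\,\Phi(\mathrm{Poisson}(x))=\phi(\kappa x)\ge0 .
\end{equation}
Let $\cC=\{v:\eta n<v\le2\eta n\}$. For $u\ge1$, reject $H_0$ when
\begin{equation}\label{eq:lag}
T:=\frac1s\sum_{k=n-s+1}^n\Phi\big(H_{v_k}(n-s)\big)1_{\{v_k\in\cC\}}<-4us^{-\eta/2}.
\end{equation}

The next lemma is the source of the Bessel zero. It is a two-sided form of Bohman's extremal problem \cite{bohman,egr}. Part (i) supplies the filter for the test, and part (ii) supplies the imitating model.

\begin{lemma}\label{lem:bessel}
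Let $\delta>-1$ and $\alpha=1+\delta$.
\begin{itemize}
\item[(i)] If $c>j_\delta^2$, there is a filter $\phi$ with
\begin{equation}\label{eq:filter}
\int_0^\infty(x-c)\phi(x)x^{\alpha-1}dx<0 .
\end{equation}
\item[(ii)] If $0<c<j_\delta^2$, there is a bounded function $r(x)=\int_1^\infty\cJ_\alpha(\omega x)\hat r(\omega)\,d\omega$, with $\hat r$ bounded and compactly supported, such that $x-c+r(x)\ge0$ for all $x\ge0$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:lag}
The test \eqref{eq:lag} has level at most $1/u^2$ on $\cQ_n(n^{-1/2})$. Suppose that \eqref{eq:regime} holds, that $m\le\sqrt n(\log n)^2$, and that $\liminf\Delta\log m>c>j_{\delta_1}^2$. Fix a filter satisfying \eqref{eq:filter} with $\alpha=\alpha_1$, and let $\frac12\min(m,\sqrt n)\le s\le\min(m,\sqrt n)$. Then for every sufficiently small fixed $\eta$, the power tends to one provided $u\le s^{\eta/4}$.
\end{theorem}

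The two halves of Lemma~\ref{lem:bessel} fit together as follows. By \eqref{eq:post}, the latent weight $X$ of a node with $d$ hits has conditional mean $d+\alpha_1$. To lower this mean by $\Delta$ for every $d$, a latent model would have to replace $X$ by $X-\Delta$ on average, and this is negative when $X<\Delta$. The weight is seen only through a Poisson count, so $m$ arrivals resolve frequencies $\omega$ only up to about $\log m$. Part (i) shows that these frequencies expose the negative part when $\Delta\log m>j_{\delta_1}^2$. Part (ii) shows that below this value the negative part can be filled in using higher frequencies alone.

Since both tests have finite-sample level, they can be combined without knowledge of the model parameters.

\begin{corollary}\label{cor:adapt}
For each $\beta\in(0,1)$ there is a test, not depending on $\delta_1$, $\Delta$ or $m$, with level at most $\beta$ on $\cQ_n(n^{-1/2})$ for all $n\ge4$. Under \eqref{eq:regime}, its power tends to one if $m\Delta/\sqrt{n\log n}\to\infty$ or if $\liminf\Delta\log m>j_{\delta_1}^2$.
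\end{corollary}

\section{Multiple changepoints and nonlinear attachment}\label{sec:multiple}

The asymmetry between increases and decreases is not special to the affine model. Call $(s_i)_{i\ge0}$ a \emph{moment sequence} if $s_i=\int x^i\mu(dx)$ for a positive measure $\mu$ on $[0,\infty)$. Call an attachment function $f$ \emph{Bernstein} if $f(0)>0$ and $f(i+1)-f(i)=\int_{[0,1]}x^i\mu(dx)$ for a finite positive measure $\mu$. Examples are $(i+\alpha)^b$ with $\alpha>0$ and $0\le b\le1$, and $\log(i+1+\alpha)$. Bernstein functions are nondecreasing and concave, so they satisfy \eqref{eq:K}.

Fix $0=t_0<t_1<\dots<t_R=1$ and Bernstein functions $g_1,\dots,g_R$. Let $P_n$ be the model \eqref{eq:pa} with $f_k=g_l$ for $nt_{l-1}<k\le nt_l$. To the changepoint $t_l$, $l<R$, associate the sequence
\begin{equation}\label{eq:ratio}
\varrho_l(i)=\prod_{d=0}^{i-1}\frac{g_l(d)}{g_{l+1}(d)},\qquad i\ge0 .
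\end{equation}

\begin{theorem}\label{thm:general}
For this model the following dichotomy holds.
\begin{itemize}
\item[(a)] If every $\varrho_l$ is a moment sequence, then $P_n$ is exactly the law of a feedback-free model. For some constant $C$, its array satisfies \eqref{eq:cap} with $\epsilon=(\log n)^C/n$ with probability tending to one. Hence $\cR_n((\log n)^C/n)\to1$.
\item[(b)] Otherwise there are constants $\epsilon,c>0$ such that $\cR_n(\epsilon)\le e^{-cn}$ for all large $n$.
\end{itemize}
\end{theorem}

The criterion is easy to check. Moment sequences are log-convex, so case (a) requires $g_l/g_{l+1}$ to be nondecreasing. By Lemma~\ref{lem:moments}, it suffices that $g_l/g_{l+1}$ be Bernstein. Take $g_l(i)=(i+\alpha_l)^{b_l}$. With a common exponent $b\in(0,1]$, case (a) holds exactly when $\alpha_1\le\dots\le\alpha_R$. With a common offset, it holds exactly when $b_1\ge\dots\ge b_R$. Indeed, in these situations the ratios are powers, with exponent in $[0,1]$, of the Bernstein functions $(i+\alpha_l)/(i+\alpha_{l+1})$ and $i+\alpha$, and such powers are again Bernstein. In both families, feedback is detectable if and only if attachment becomes more preferential at some changepoint.

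\section{Conclusion}\label{sec:conclusion}

A changepoint can supply evidence for the preferential attachment mechanism that no amount of stationary affine growth can. For the affine model with one edge per arrival, we found how large the change must be, and gave tests that are valid against all latent dynamics obeying \eqref{eq:cap} with $\epsilon=n^{-1/2}$. A rejection shows that attachments are not independent given such dynamics. It does not show that the affine rule is correct. The fall in the fitted offset reported in \cite{cwz} is in the detectable direction, but we have not analyzed those data.

Several questions remain. We do not treat the boundary case $\Delta\log m\to j_{\delta_1}^2$, or find the exact risk when $m\Delta/\sqrt n$ has a positive limit. We do not know whether the factor $\sqrt{\log n}$ in Corollary~\ref{cor:adapt} can be removed. It would also be of interest to find the analogue of the Bessel constant for sublinear attachment and for directed models.

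\appendix
\section{Proofs}

Positive constants $C,c'$ do not depend on $n$ and may change from line to line. ``With high probability'' means with probability tending to one.

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

The lower bound rests on the following comparison of mixed Poisson laws, which is proved in Section~\ref{pf:chi}.

\begin{lemma}\label{lem:chi}
Given $\alpha,C_0>0$, there are $\lambda_0,C>0$ with the following property. Let $a\ge\alpha$, $0<\Delta\le\min(1,\alpha/2)$, $b=a-\Delta$ and $0<\lambda\le\lambda_0$. Let $\psi\ge0$ be continuous with $|\psi(x)-x|\le C_0\Delta$, and let $X\sim\Gam(a)$ and $Y\sim\Gam(b)$. If $q$ and $p$ are the mixed Poisson laws with random means $\lambda\psi(X)$ and $\lambda Y$, then
\[
\chi^2(q\,\|\,p)\le\frac{\lambda}{b}\big(\E\psi(X)-b\big)^2+C\lambda^2\Delta^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part (b).} If $m\Delta/\sqrt n\to\infty$, apply Theorem~\ref{thm:pair} with $s=m$ and $u\to\infty$ slowly. Suppose instead that $\liminf\Delta\log m>j_{\delta_1}^2$. For those $n$ with $m>\sqrt n(\log n)^2$ we have $m\Delta/\sqrt n\ge c'\log n$, so the same test works. For the remaining $n$, apply Lemma~\ref{lem:bessel}(i) and Theorem~\ref{thm:lag} with $u=s^{\eta/4}$.

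\smallskip
\emph{A latent model with a shock.} Let $\Gamma_1,\Gamma_2,\dots$ be independent gamma variables, with shape $\alpha_1+1$ for $v\le2$, shape $\alpha_1$ for $3\le v\le\tau$, and shape $\alpha_2$ for $v>\tau$. Node $v$ arrives at time $\sigma_v$, where $\sigma_1=\sigma_2=0$, and has weight $\Gamma_ve^{t-\sigma_v}$ at time $t$. New nodes arrive at a rate equal to the total weight, and choose their targets in proportion to weight. There is one exception to this rule for the weights. Just after node $\tau$ has attached, the current weight $X_v$ of each $v\le\tau$ is replaced by some $Y_v\ge0$, which then grows as $Y_ve^{t-\sigma_\tau}$.

Let $\mathcal G$ be generated by the targets and arrival times up to step $\tau$. Their likelihood factorizes over the nodes as in Section~\ref{sec:birth}. Hence the first $\tau$ steps follow PA$(\delta_1)$ and, given $\mathcal G$, the $X_v$ are independent with laws $\Gam(H_v(\tau)+\alpha_1)$. By the same computation, the graph sequence has law $P_n$ if
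\begin{equation}\label{eq:true}
\text{given $\mathcal G$, the $Y_v$ are independent with laws }\Gam(H_v(\tau)+\alpha_2).
\end{equation}
On the other hand, suppose that $Y_v$ is a function of $X_v$ and independent noise. Then the weights and arrival times evolve without reference to the targets, and the model is feedback-free.

We use two shocks of the latter kind. In part (a), $Y_v=X_v+\Gamma_v'$ with independent $\Gamma'_v\sim\Gam(-\Delta)$, where $\Gam(0)$ is the point mass at zero. In part (c), choose $c$ with $\limsup\Delta\log m<c<j_{\delta_1}^2$, take $r$ from Lemma~\ref{lem:bessel}(ii) with $\alpha=\alpha_1$, and set
\begin{equation}\label{eq:psi}
Y_v=\psi(X_v),\qquad\psi(x)=x-\Delta+\frac{r(\kappa x)}{\kappa},\qquad\kappa=\frac c\Delta .
\end{equation}
Then $\psi\ge0$ and $|\psi(x)-x|\le C_0\Delta$. Also $\Delta\to0$, and $\kappa\ge\log m$ for large $n$.

We check \eqref{eq:cap} for both shocks. With high probability, all $\Gamma_v$ and $\Gamma_v'$ with $v\le n$ are at most $2\log n$, and
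\[
\sum_{w\le n/\log n}\Gamma_w\ge\frac{\alpha_1n}{2\log n},\qquad\sum_{w\le\tau}\Gamma_w\ge\frac{\alpha_1n}2 .
\]
Before the shock, the share of a node $v>n/\log n$ in the total weight is then at most $\Gamma_v/\sum_{w\le v}\Gamma_w\le C(\log n)^2/n$. At the shock, $Y_v\le X_v+2\log n$ and $\sum_wY_w\ge\frac12\sum_wX_w\ge\alpha_1n/4$, so this bound persists with a larger $C$. Afterwards shares can only decrease, and each new node starts with a share of at most $C\log n/n$. Thus \eqref{eq:cap} holds for $\epsilon_n$ with high probability. Conditioning the array on this event gives a member of $\cQ_n(\epsilon_n)$. The law $Q$ of either model therefore satisfies
\begin{equation}\label{eq:risk}
\cR_n(\epsilon_n)\ge1-\mathrm{TV}(P_n,Q)-o(1).
\end{equation}

\smallskip
\emph{Part (a).} The additive shock satisfies \eqref{eq:true}, so $Q=P_n$ in \eqref{eq:risk}.

\smallskip
\emph{Part (c).} We use the inequalities \cite[Section~2.4]{tsy}
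\begin{equation}\label{eq:kl}
\mathrm{KL}\le\chi^2,\qquad1-\mathrm{TV}\ge\max\big\{1-\sqrt{\mathrm{KL}/2},\ \tfrac12e^{-\mathrm{KL}}\big\}.
\end{equation}
Write $\alpha=\alpha_1$, and let $\lambda_0$ be as in Lemma~\ref{lem:chi}. If $m>\lambda_0n/4$, take $Q=\mathrm{PA}(\delta_1)$, which is the additive construction with no shock and so satisfies \eqref{eq:risk}. Each of the last $m$ one-step likelihood ratios is $1+O(\Delta)$, uniformly. Hence $\mathrm{KL}\le Cm\Delta^2\le Cm^2\Delta^2/n$, and \eqref{eq:kl} gives both claims for these $n$.

Now let $m\le\lambda_0n/4$ and use the shock \eqref{eq:psi}. For $X\sim\Gam(d+\alpha)$, termwise integration and Kummer's transformation give
\[
\E\,\cJ_\alpha(\omega X)={}_1F_1(d+\alpha;\alpha;-\omega)=e^{-\omega}\frac{d!}{(\alpha)_d}L_d^{(\alpha-1)}(\omega).
\]
By \cite[22.14.13--14]{as}, $|L_d^{(\alpha-1)}(\omega)|\le\max\{2,(\alpha)_d/d!\}e^{\omega/2}$ for $\omega\ge0$. Since $(\alpha)_d/d!\ge\alpha/d$ for $d\ge1$, the expectation is at most $C(d+1)e^{-\omega/2}$ in absolute value. The function $r(\kappa x)$ involves only frequencies $\omega\ge\kappa\ge\log m$. Therefore
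\begin{equation}\label{eq:mean}
\big|\E\psi(X)-(d+\alpha_2)\big|\le C\Delta(d+1)m^{-1/2}.
\end{equation}

Compare the evolutions under \eqref{eq:psi} and \eqref{eq:true} up to time $\sigma_\tau+2m/n$, and put $\lambda=e^{2m/n}-1\le4m/n$. The two laws agree on $\mathcal G$. Given $\mathcal G$, the numbers of further hits on the nodes $v\le\tau$ are independent and mixed Poisson with random means $\lambda Y_v$. Given these numbers, the rest of the evolution has the same law in both models. Indeed, the hit times are independent with density proportional to $e^t$, and each new node starts an independent branching process. By Lemma~\ref{lem:chi}, \eqref{eq:mean} and $\sum_v(H_v(\tau)+1)=2\tau$, the two evolutions satisfy
\[
\mathrm{KL}\le C\,\E\sum_{v\le\tau}\Big(\frac{\lambda\Delta^2(H_v(\tau)+1)}{m}+\lambda^2\Delta^2\Big)\le C\Delta^2+\frac{Cm^2\Delta^2}{n}.
\]
Under \eqref{eq:true}, $\sigma_n-\sigma_\tau$ is a sum of $m$ independent exponentials with rates at least $3n/4$. By Chebyshev's inequality it exceeds $2m/n$ with probability $O(1/m)$. So $\mathrm{TV}(P_n,Q)$ is at most the distance between the two evolutions plus $o(1)$. Both claims now follow from \eqref{eq:risk} and \eqref{eq:kl}.
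\end{proof}

\subsection{Proof of Lemma~\ref{lem:chi}}\label{pf:chi}

\begin{proof}
Put $\rho=\lambda/(1+\lambda)$, so that $p(i)=(1-\rho)^b\rho^i(b)_i/i!$. The Laguerre polynomials and the rescaled Meixner polynomials have generating functions
\[
\sum_lL_l^{(b-1)}(y)z^l=\frac{e^{-yz/(1-z)}}{(1-z)^b},\qquad\sum_l\mathcal M_l(i)z^l=\frac{(1-z/\rho)^i}{(1-z)^{i+b}}.
\]
The first family is orthogonal for $\Gam(b)$, with squared norms $(b)_l/l!$. The second is an orthogonal basis of $L^2(p)$, with squared norms $\rho^{-l}(b)_l/l!$ \cite[Sections~9.10 and 9.12]{kls}. The generating functions show that $\E\,\mathcal M_l(\mathrm{Poisson}(\lambda y))=L_l^{(b-1)}(y)$.

Since $\psi(x)\le x+C_0$, the probability generating function of $q$ is finite on $[0,1/\rho)$. Hence $q/p\in L^2(p)$, and Parseval's identity gives
\begin{equation}\label{eq:parseval}
\chi^2(q\,\|\,p)=\sum_{l\ge1}\rho^l\frac{l!}{(b)_l}\Big(\E L_l^{(b-1)}(\psi(X))\Big)^2 .
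\end{equation}
The term $l=1$ equals $\rho(\E\psi(X)-b)^2/b$. For the others, let $c_i(x)$ be the coefficient of $z^i$ in
\[
(1-z)^\Delta\exp\{-(\psi(x)-x)z/(1-z)\}.
\]
Then $c_0=1$, and Cauchy's estimate on $|z|=1/2$ gives $|c_i(x)|\le C\Delta2^i$ for $i\ge1$. Multiplying generating functions,
\[
L_l^{(b-1)}(\psi(x))=\sum_{i=0}^lc_{l-i}(x)L_i^{(a-1)}(x).
\]
At $x=X$ the term $i=l$ has mean zero. The Cauchy--Schwarz inequality then yields
\[
\big|\E L_l^{(b-1)}(\psi(X))\big|\le C\Delta\sum_{i<l}2^{l-i}\sqrt{(a)_i/i!}\,.
\]
Because $b\ge a/2\ge\alpha/2$, for $i<l$ we have
\[
\frac{(a)_i}{i!}\le2^i\frac{(b)_i}{i!}\le\big(2\max(1,2/\alpha)\big)^l\frac{(b)_l}{l!}.
\]
So the $l$th term of \eqref{eq:parseval} is at most $\Delta^2(C\rho)^l$, uniformly in $a$. For $\lambda_0$ small, the sum over $l\ge2$ is at most $C\lambda^2\Delta^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bessel}}

We use the quadrature formula of Frappier and Olivier \cite{fo}, in the form proved by Grozev and Rahman \cite{gr}. Let $\delta>-1$, and let $j_\delta=z_1<z_2<\cdots$ be the positive zeros of $J_\delta$. Suppose that $U$ is entire, that $z\mapsto U(z^2)$ has exponential type at most $2$, and that $U(x)x^{\alpha-1}$ is integrable on $(0,\infty)$. Then
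\begin{equation}\label{eq:quad}
\int_0^\infty U(x)x^{\alpha-1}dx=\sum_{l\ge1}\frac{4z_l^{2\delta}}{J_\delta'(z_l)^2}\,U(z_l^2).
\end{equation}
We also use three standard facts. The function $z\mapsto\cJ_\alpha(\omega z^2)$ has type $2\sqrt\omega$. For $x\ge0$ we have $|\cJ_\alpha(x)|\le C(1+x)^{1/4-\alpha/2}$. Finally, termwise integration of \eqref{eq:J} gives
\begin{equation}\label{eq:laplace}
\int_0^\infty e^{-tx}\cJ_\alpha(\omega x)x^{\alpha-1}dx=\Gamma(\alpha)t^{-\alpha}e^{-\omega/t},\qquad t>0 .
\end{equation}

\begin{proof}
(i) Let $g(x)=\cJ_\alpha(x/4)/(x-j_\delta^2)$. This function is entire, $g(z^2)$ has type $1$, and $g(x)^2x^\alpha=O(x^{-3/2})$ at infinity. The function $(x-j_\delta^2)g(x)^2$ vanishes at every $z_l^2$. By \eqref{eq:quad}, the probability density proportional to $g(x)^2x^{\alpha-1}$ has mean $j_\delta^2$.

Take a real even Schwartz function $\chi$ with $\chi(0)=1$ and Fourier transform supported in $[-1,1]$. For $0<\theta<1$, put
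\[
\phi(x)=g\big((1-\theta)^2x\big)^2\chi(\theta\sqrt x)^2 .
\]
After the substitution $y=(1-\theta)^2x$, dominated convergence shows that the mean of the density proportional to $\phi(x)x^{\alpha-1}$ tends to $j_\delta^2$ as $\theta\to0$. So \eqref{eq:filter} holds for small $\theta$.

The function $\phi(z^2)$ has type at most $2$ and decays faster than every power on the real line. Hence $|\phi(z^2)|\le Ce^{2|\mathrm{Im}\,z|}$, and so $|\phi(w_1^2+w_2^2)|\le Ce^{2|\mathrm{Im}\,w|}$ for $w\in\mathbb C^2$. By the Paley--Wiener theorem, the Fourier transform of $\phi(|w|^2)$ on $\mathbb R^2$ is a continuous radial function supported in the disc of radius $2$. Fourier inversion in polar coordinates gives $\phi(x)=\int_0^1J_0(2\sqrt{\omega x})\hat\phi(\omega)d\omega$ with $\hat\phi$ continuous. A positive multiple of $\phi$ is therefore a filter.

(ii) Let $\mathcal V$ be the linear span of the bounded functions
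\[
r_w(x)=\int_1^w\cJ_\alpha(\omega x)\omega^{\alpha-1}d\omega=\frac{w^\alpha\cJ_{\alpha+1}(wx)-\cJ_{\alpha+1}(x)}\alpha,\qquad w>1,
\]
and suppose that no $r\in\mathcal V$ has the required property. The functions $(x-c+r(x))/(1+x)$, $r\in\mathcal V$, then form an affine subspace of $C[0,\infty]$ that misses the open cone of strictly positive functions. By the Hahn--Banach and Riesz theorems, some nonzero finite positive measure on $[0,\infty]$ gives each of them a nonpositive integral. They all equal $1$ at infinity, so this measure is not concentrated there. Restrict it to $[0,\infty)$ and divide by $1+x$. We obtain a nonzero positive measure $\mu$ with
\[
\int(1+x)\,d\mu<\infty,\qquad\int(x-c)\,d\mu\le0,\qquad\int r_w\,d\mu=0\quad(w>1).
\]
The continuous function $\hat\mu(\omega)=\int\cJ_\alpha(\omega x)\mu(dx)$ thus vanishes for $\omega\ge1$. Define
\[
V(x)=\Gamma(\alpha)^{-2}\int_0^1\hat\mu(\omega)\cJ_\alpha(\omega x)\omega^{\alpha-1}d\omega .
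\]
Two applications of \eqref{eq:laplace} and Fubini's theorem give
\[
\int_0^\infty e^{-tx}V(x)x^{\alpha-1}dx=\frac{t^{-\alpha}}{\Gamma(\alpha)}\int_0^\infty\hat\mu(\omega)e^{-\omega/t}\omega^{\alpha-1}d\omega=\int e^{-tx}\mu(dx).
\]
So $\mu(dx)=V(x)x^{\alpha-1}dx$, and $V\ge0$. Moreover $V$ is entire and $V(z^2)$ has type at most $2$. Applying \eqref{eq:quad} to $(x-j_\delta^2)V(x)$ gives $\int(x-j_\delta^2)\,d\mu\ge0$. As $c<j_\delta^2$ and $\mu\ne0$, this contradicts $\int(x-c)\,d\mu\le0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pair}}

\begin{proof}
Write $k_0=n-3s$, $\cL=\cL(k_0)$ and $\epsilon=n^{-1/2}\le1/2$.

\emph{Level.} Condition on $\pi$ and $\cF_{k_0}$. Then $\cL$ is fixed and the remaining targets are independent. For $v\in\cL$, set
\[
o_k(v)=\frac{\pi_k(v)}{1-\pi_k(v)}\le2\epsilon,\quad q_v=\prod_{k>k_0}(1-\pi_k(v)),\quad x_v=\sum_{k\in I}o_k(v),\quad y_v=\sum_{k\in J}o_k(v).
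\]
Then $\E M_{11}=\sum_vq_vx_vy_v$. Since $\sum_vq_vx_v=\E M_{10}\le s$, we also have
\[
2\E M_{20}=\sum_vq_v\Big(x_v^2-\sum_{k\in I}o_k(v)^2\Big)\ge\sum_vq_vx_v^2-2\epsilon s,
\]
and likewise for $M_{02}$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\E M_{11}\le2\sqrt{(\E M_{20}+\epsilon s)(\E M_{02}+\epsilon s)}.
\end{equation}

Let $M$ be any of $M_{20},M_{11},M_{02}$. The Efron--Stein inequality states that $\Var M\le\sum_k\E(M-M^{(k)})_+^2$, where $M^{(k)}$ is computed with $v_k$ replaced by an independent copy $v_k'$. Let $\cL_i$ be the set of nodes of $\cL$ with exactly $i$ hits. Then
\[
(M-M^{(k)})_+\le1_{\{v_k\in\cL_2\}}+1_{\{v_k'\in\cL_2,\ v_k'\ne v_k\}} .
\]
Exchanging $v_k$ and $v_k'$ shows that the second event has probability at most $\PP(v_k\in\cL_3)$. With $w=\E W$, we get $\Var M\le2(2\E|\cL_2|+3\E|\cL_3|)\le6w$. Similarly $(W-W^{(k)})_+\le1_{\{v_k\in\cL_2\}}$, so $\Var W\le2w$.

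By Chebyshev's inequality, with probability at least $1-20/u^2$ all four counts are within $u\sqrt w$ of their means. On this event $\sqrt w\le\sqrt W+u$, so $u\sqrt w+\epsilon s\le B$. By \eqref{eq:cs}, the test does not reject.

\emph{Power.} By Lemma~\ref{lem:basic}(ii), $|\cL|\ge c'n$ with high probability. Condition on such an $\cF_{k_0}$, and let $\alpha_{(k)}\in\{\alpha_1,\alpha_2\}$ be the parameter used at step $k$. The $S_k$ are deterministic and of order $n$, so the hit count of each node is a Markov chain. A node of $\cL$ is hit at steps $k<l$, and at no other step, with probability
\[
\frac{\alpha_{(k)}}{S_k}\,\frac{1+\alpha_{(l)}}{S_l}\prod_{i>k_0,\ i\ne k,l}\Big(1-\frac{\alpha_{(i)}+1_{\{i>k\}}+1_{\{i>l\}}}{S_i}\Big)=\big(1+O(n^{-1})\big)\,q\,\alpha_{(k)}(1+\alpha_{(l)})w_kw_l .
\]
Here $q=\exp(-\sum_{i>k_0}\alpha_{(i)}/S_i)\asymp1$ and $w_k=S_k^{-1}\exp(-\sum_{i>k}1/S_i)\asymp1/n$.

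Since $s\le m\le2s$, the window $I$ precedes the change and $J$ follows it. Put $x=\sum_Iw_k$, $y=\sum_Jw_k$ and $z=s/\sqrt n$. Up to factors $1+O(1/s)$, the means of $2M_{20}$, $M_{11}$ and $2M_{02}$ are $q|\cL|$ times
\[
\alpha_1(1+\alpha_1)x^2,\qquad\alpha_1(1+\alpha_2)xy,\qquad\alpha_2(1+\alpha_2)y^2 .
\]
All three means are of order $z^2$, and $\E W=O(z^2)$.

To bound the variances, consider the martingale $\E[M\mid\cF_k]$. It is a sum over nodes of conditional probabilities, each depending only on that node's hits. Given $\cF_{k-1}$, it equals a constant plus $e_k(v_k)$, where $e_k(v)$ is the change in the term of $v$ caused by a hit at step $k$. If $v\in\cL$ has not yet been hit, then $|e_k(v)|\le Cs/n$. If $v\notin\cL$, or if $v$ already has three or more hits, then $e_k(v)=0$. At most $3s$ nodes remain. Each has $|e_k(v)|\le1$ and is chosen with probability $O(1/n)$. So every increment has conditional variance $O(s/n)$, and $\Var M=O(z^2)$.

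As $1\le u=o(z\Delta)$ and $\Delta$ is bounded, we have $B=O_p(uz)=o_p(z^2)$. Thus $M_{11}>B$ with high probability, and
\[
\frac{(M_{11}-B)^2}{4(M_{20}+B)(M_{02}+B)}=\frac{\alpha_1(1+\alpha_2)}{\alpha_2(1+\alpha_1)}+O_p\Big(\frac uz\Big)=1+\frac{\Delta}{\alpha_2(1+\alpha_1)}+o_p(\Delta).
\]
The test therefore rejects with high probability.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lag}}

\begin{proof}
\emph{Level.} Condition on $\pi$. Write $\epsilon=n^{-1/2}\le1/s$, $H_v=H_v(n-s)$ and $\bar\pi(v)=s^{-1}\sum_{k>n-s}\pi_k(v)$. Given $\cF_{n-s}$, the statistic $T$ has variance at most $\|\Phi\|_\infty^2/s$ and mean
\[
\bar T=\sum_{v\in\cC}\bar\pi(v)\Phi(H_v).
\]
A sum of independent Bernoulli variables with means $p_k$ is within total variation distance $\sum p_k^2/\sum p_k$ of the Poisson law with the same mean \cite{bh}. For $H_v$ this distance is at most $\epsilon$. By \eqref{eq:Phi},
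\[
\E T\ge-2\epsilon\|\Phi\|_\infty\ge-2s^{-\eta/2}.
\]

We bound $\Var\bar T$ by tensorizing correlations, as in \cite{wit}. Expand $\Phi(H_v)$ in the orthonormal basis formed by products, over sets of steps $k$, of the standardized indicators of $\{v_k=v\}$. For $v\ne w$, basis elements for $v$ and $w$ with different sets of steps are orthogonal. At a common step, the two indicators have correlation at most $\epsilon/(1-\epsilon)\le2\epsilon$ in absolute value. Hence $|\mathrm{Cov}(\Phi(H_v),\Phi(H_w))|\le2\epsilon\|\Phi\|_\infty^2$. Since $\sum_{v\in\cC}\bar\pi(v)^2\le\epsilon$, we get $\Var\bar T\le3\epsilon\|\Phi\|_\infty^2$. So $\Var T\le4s^{-\eta}$, and Chebyshev's inequality gives the level.

\emph{Power.} Write $\alpha=\alpha_1$ and $G(d)=(d+\alpha_2)\Phi(d)$, and note that $\|\Phi\|_\infty\le n^{1/4}$. Given $\cF_{k-1}$, the $k$th summand in \eqref{eq:lag} has mean
\[
S_k^{-1}\sum_{v\in\cC}(H_v(k-1)+\alpha_2)\Phi(H_v(n-s)).
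\]
At most $m\le\sqrt n(\log n)^2$ nodes are hit after step $\tau$. By Lemma~\ref{lem:basic}(i), with high probability the last sum differs from $\Sigma=\sum_{v\in\cC}G(H_v(\tau))$ by at most $n^{3/4}(\log n)^C$ for all $k$. The summands minus their conditional means are martingale differences, so
\begin{equation}\label{eq:T}
T=\frac\Sigma s\sum_{k>n-s}\frac1{S_k}+O_p\big(n^{-1/5}+s^{-\eta/2}\big).
\end{equation}

In the embedding of Section~\ref{sec:birth}, $H_v(\tau)=\xi_v(\sigma_\tau-\sigma_v)$ with independent processes $\xi_v$. Let $t_v=\sum_{k=v+1}^\tau1/S_k$. For $v\in\cC$ these times are bounded, and
\[
t_v\ge(1+\alpha)^{-1}\log\frac{3}{8\eta}.
\]
By Kolmogorov's inequality, $\max_{v\in\cC}|\sigma_\tau-\sigma_v-t_v|\le h:=n^{-1/2}\log n$ with high probability. The expected number of $v\in\cC$ for which $\xi_v$ jumps in $[t_v-h,t_v+h]$ is $O(nh)$. The variables $\xi_v(t_v+h)$ have uniformly geometric tails, so their maximum is $O_p(\log n)$. Replacing $H_v(\tau)$ by $\xi_v(t_v)$ and applying Chebyshev's inequality to the resulting independent sum, we obtain
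\begin{equation}\label{eq:Sigma}
\Sigma=\sum_{v\in\cC}\E G(\xi_v(t_v))+O_p(n^{4/5}).
\end{equation}

Fix $v\in\cC$, and put $\rho=1-e^{-t_v}$ and $\theta=(1-\rho)/\rho$. The count $\xi_v(t_v)$ is mixed Poisson with mean $\Lambda=\Gamma/\theta$, where $\Gamma\sim\Gam(\alpha)$. By \eqref{eq:post}, $\E[\Lambda\mid\xi_v(t_v)]=\rho(\xi_v(t_v)+\alpha)$. Together with \eqref{eq:Phi}, this gives
\begin{align*}
\E G(\xi_v(t_v))&=\E\big[(\Lambda/\rho-\Delta)\phi(\kappa\Lambda)\big]\\
&=\frac{\theta^\alpha}{\rho\,\Gamma(\alpha)}\int_0^\infty(y-\rho\Delta)\phi(\kappa y)y^{\alpha-1}e^{-\theta y}dy\\
&\le\frac{\theta^\alpha e^{-\theta\rho\Delta}}{\rho\,\Gamma(\alpha)\kappa^{\alpha+1}}\int_0^\infty(x-\rho\Delta\kappa)\phi(x)x^{\alpha-1}dx .
\end{align*}
The inequality holds because $(y-\rho\Delta)(e^{-\theta y}-e^{-\theta\rho\Delta})\le0$.

Now $\log s/\log m\to1$, and $\rho$ is uniformly close to one when $\eta$ is small. So for small fixed $\eta$ and large $n$, we have $\rho\Delta\kappa\ge c$ for all $v\in\cC$. By \eqref{eq:filter}, $\E G(\xi_v(t_v))\le-c'(\log s)^{-\alpha-1}$. Since $|\cC|\asymp n$ and $S_k\asymp n$, \eqref{eq:T} and \eqref{eq:Sigma} show that $T\le-c'(\log s)^{-\alpha-1}$ with high probability. This lies below $-4s^{-\eta/4}$ for large $n$.
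\end{proof}

\subsection{Proof of Corollary~\ref{cor:adapt}}

\begin{proof}
The set of filters is separable under the norms $\sup_x(1+x)^i|\phi(x)|$, $i\ge1$. For each $\alpha$ and $c$, condition \eqref{eq:filter} is open in this topology. List all pairs $(\phi_q,\eta_q)$, $q\ge1$, consisting of a member of a countable dense set of filters and a rational number in $(0,1/4]$.

Run the Laguerre test for every $s=2^l\in[2,\sqrt n]$ and every $q\le n$ with $\eta_q\ge1/\log n$, using $u^2=6l^2q^2/\beta$. Run the pair test for every $s=2^l\in[1,n/4]$, using $u^2=40\log_2n/\beta$. Reject if any of these tests rejects. The levels in each family sum to at most $\beta/2$.

If $m\Delta/\sqrt{n\log n}\to\infty$, Theorem~\ref{thm:pair} applies to one of the pair tests. If $\liminf\Delta\log m>j_{\delta_1}^2$, this covers the $n$ with $m>\sqrt n(\log n)^2$. For the other $n$, Theorem~\ref{thm:lag} applies with a fixed $q$ and $u=O(\log s)$.
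\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

\begin{proof}[Proof of (a)]
We construct an autonomous Markov chain of weights that is intertwined, in the sense of \cite{rp}, with the degree sequence. Put $f_2=f_3$ and $F_k(i)=\prod_{d<i}f_k(d)$. By hypothesis, each $F_{k-1}/F_k$ is a moment sequence. By Lemma~\ref{lem:moments}, $F_k$ is the moment sequence of a probability measure $\mu_k$. Since $F_k(i)\le K^ii!$, products of copies of $\mu_k$ are determined by their moments.

For vectors indexed by $v<k$, write
\[
x^H=\prod_vx_v^{H_v},\quad|x|=\sum_vx_v,\quad F_k(H)=\prod_vF_k(H_v),\quad S_k(H)=\sum_vf_k(H_v).
\]
Let $e_v$ be the $v$th unit vector, and let the superscript $\otimes$ denote the $(k-1)$-fold product measure. We have
\[
\frac{F_{k-1}(H)}{F_k(H)S_k(H)}=\int_0^\infty\prod_{v<k}\Big[\frac{F_{k-1}(H_v)}{F_k(H_v)}e^{-tf_k(H_v)}\Big]dt .
\]
By Lemma~\ref{lem:moments}, each bracket is a moment sequence in $H_v$. Its measure can be chosen measurably in $t$, since the measure of $e^{-tf_k}$ lives on $[0,1]$ and is weakly continuous in $t$. So the left side equals $\int w^H\nu_k(dw)$ for a finite measure $\nu_k$ on $[0,\infty)^{k-1}$.

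Consider the measure $|y|\,\nu_k(dw)\,\mu_k^\otimes(dy)$, and put $x_v=w_vy_v$. The integral of $x^H$ against it is
\[
\frac{F_{k-1}(H)}{F_k(H)S_k(H)}\sum_{v<k}F_k(H+e_v)=F_{k-1}(H).
\]
It is therefore a probability measure, under which $x\sim\mu_{k-1}^\otimes$ and $|y|>0$. Let $\mathcal K_k(x,dy)$ be the conditional law of $y$ given $x$.

Start with $X^{(2)}$ having two independent coordinates of law $x\mu_2(dx)/F_2(1)$. At step $k$, draw $Y\sim\mathcal K_k(X^{(k-1)},\cdot)$ and put $\pi_k=Y/|Y|$. Form $X^{(k)}$ by appending to $Y$ an independent coordinate of law $\mu_k$. This chain never uses the targets, so drawing $v_k\sim\pi_k$ defines a feedback-free model.

We claim that, given $\cF_{k-1}$, the vector $X^{(k-1)}$ has law $x^H\mu_{k-1}^\otimes(dx)/F_{k-1}(H)$, where $H=(H_v(k-1))_{v<k}$. This is true for $k=3$. If it is true for $k$, then
\begin{align*}
\PP(Y\in dy,\ v_k=v\mid\cF_{k-1})&=\int_w\frac{w^Hy^H}{F_{k-1}(H)}\,\frac{y_v}{|y|}\,|y|\,\nu_k(dw)\,\mu_k^\otimes(dy)\\
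&=\frac{f_k(H_v)}{S_k(H)}\cdot\frac{y^{H+e_v}\mu_k^\otimes(dy)}{F_k(H+e_v)} .
\end{align*}
The first factor is the PA rule \eqref{eq:pa}. The second is a probability measure, and it gives the claim for $k+1$. Thus the model has law $P_n$.

It remains to check \eqref{eq:cap}. Given $\cF_k$, the $Y_v$ are independent, and the $i$th moment of $Y_v$ is at most $K^i(H_v(k)+1)_i$. So $\E[e^{Y_v/(2K)}\mid\cF_k]\le2^{H_v(k)+1}$, and
\[
Y_v\le2K\big(H_v(k)+1+3\log n\big)
\]
except with probability $n^{-3}$. Each $Y_v$ has a nondecreasing density with respect to $\mu_k$, so it stochastically dominates $\mu_k$. This is one of finitely many laws with positive mean. By Chernoff's bound, $|Y|\ge c'k$ except with probability $e^{-c'k}$. A union bound over $n/\log n<v<k\le n$ and Lemma~\ref{lem:basic}(i) give $\pi_k(v)\le(\log n)^C/n$ with high probability. The statement about the risk follows as in \eqref{eq:risk}.
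\end{proof}

\begin{proof}[Proof of (b)]
Suppose that $\varrho=\varrho_l$ is not a moment sequence. Write $f=g_l$, $g=g_{l+1}$ and $G(i)=\prod_{d<i}g(d)$. By Stieltjes' theorem, there is a polynomial $\sum_{a=0}^dc_ax^a$ that is nonnegative on $[0,\infty)$ and satisfies $\sum_ac_a\varrho(a)=-2$.

For small $h>0$, let $I$ and $J$ be the windows of $\lfloor hn\rfloor$ steps just before and just after the changepoint. Let $k_0$ be the step preceding $I$. Let $M_{ab}$ count the nodes of $\cL=\cL(k_0)$ with $a$ hits in $I$ and $b$ in $J$. For $\zeta>0$, define
\[
T_\zeta=\sum_{a=0}^dc_a\zeta^{-a}a!\,(d-a)!\,M_{a,d-a}.
\]
Put $\theta_1=\sum_{k\in I}1/S_k$ and $\theta_2=\sum_{k\in J}1/S_k$. By \eqref{eq:K}, both lie in $[h/C,Ch]$ for large $n$, with $C$ independent of $h$. So there is a finite set $\mathcal Z$, independent of $h$, that always contains some $\zeta$ with
\begin{equation}\label{eq:zeta}
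\sum_ac_a\varrho(a)\Big(\frac{\theta_1}{\zeta\theta_2}\Big)^a\le-1 .
\end{equation}

\emph{Under $P_n$.} Let the row vector $Z_k$ count the nodes of $\cL$ by their numbers $(a,b)$ of hits so far in $I$ and $J$, for $a+b\le d$. Then
\[
\E[Z_k\mid\cF_{k-1}]=Z_{k-1}(\mathrm{Id}+A_k/S_k).
\]
On $I$, $A_k=A$ is the generator that increases $a$ at rate $f(a)$. On $J$, $A_k=A'$ increases $b$ at rate $g(a+b)$. Both kill the chain when $a+b$ exceeds $d$.

The ordered products $\Pi_k=\prod_{k_0<i\le k}(\mathrm{Id}+A_i/S_i)$ are predictable, and they and their inverses are bounded. Hence $Z_k\Pi_k^{-1}$ is a martingale with bounded increments. At the end of $J$, $\Pi_k=e^{\theta_1A}e^{\theta_2A'}+O(1/n)$. Fix $\eta>0$, apply Azuma's inequality, and expand the exponentials to leading order. Outside an event of exponentially small probability,
\[
a!\,(d-a)!\,M_{a,d-a}=|\cL|\,G(d)\varrho(a)\theta_1^a\theta_2^{d-a}(1+O(h))+O(\eta n),\qquad0\le a\le d .
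\]
Choose $h$ small and then $\eta$ small. By \eqref{eq:zeta} and Lemma~\ref{lem:basic}(ii), there is $c_*>0$ such that $\min_{\zeta\in\mathcal Z}T_\zeta\le-c_*n$ except with exponentially small probability. We reject when this inequality holds.

\emph{Under $Q\in\cQ_n(\epsilon)$.} Condition on $\pi$ and $\cF_{k_0}$. By Le Cam's inequality, the two hit counts of $v\in\cL$ are within total variation distance $\sum_k\pi_k(v)^2$ of independent Poisson variables with some means $x$ and $y$. For such variables, the contribution of $v$ to $T_\zeta$ has mean
\[
e^{-x-y}\sum_ac_a(x/\zeta)^ay^{d-a}\ge0 .
\]
Hence $\E T_\zeta\ge-C\epsilon n\ge-c_*n/2$ for a small fixed $\epsilon$. Changing one target changes $T_\zeta$ by a bounded amount. McDiarmid's inequality and a union bound over $\mathcal Z$ show that the rejection probability is exponentially small, uniformly in $Q$.
\end{proof}

\subsection{Supporting lemmas}

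\begin{lemma}\label{lem:basic}
Assume \eqref{eq:pa} and \eqref{eq:K}.
\begin{itemize}
\item[(i)] With probability $1-O(1/n)$, $H_v(n)\le(\log n)^C$ for all $v>n/\log n$.
\item[(ii)] For each $\gamma>0$ there is $c'>0$ such that, for large $n$ and $\gamma n\le k_0\le n$, we have $|\cL(k_0)|\ge c'n$ with probability at least $1-e^{-c'n}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) At step $k$, node $v$ is hit with conditional probability at most $K^2(H_v+1)/(k-1)$. A hit multiplies $(H_v+1)_q$ by $1+q/(H_v+1)$. Therefore
\[
\E(H_v(n)+1)_q\le q!\prod_{k=v+1}^n\Big(1+\frac{qK^2}{k-1}\Big)\le\big(q(e\log n)^{K^2}\big)^q .
\]
Take $q=\lceil2\log n\rceil$, and apply Markov's inequality and a union bound.

(ii) Let $w=\lfloor k_0/(8K^2)\rfloor$ and consider the last $w$ nodes of $G(k_0)$. At each of the last $w$ steps, a leaf among them is hit with conditional probability at most $wK^2/(k_0-w)\le1/4$. By the Azuma--Hoeffding inequality, at least $w/2$ of them remain leaves, except with probability $e^{-w/8}$.
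\end{proof}

The last lemma is known in essence from \cite{bd,by}. We include a short proof.

\begin{lemma}\label{lem:moments}
If $f$ is Bernstein and $t\ge0$, then $e^{-tf(i)}$ is the moment sequence of a measure on $[0,1]$, and $F(i)=\prod_{d<i}f(d)$ is a moment sequence.
\end{lemma}

\begin{proof}
Moment sequences are closed under shifts and products. By Stieltjes' theorem, they are exactly the sequences that act nonnegatively on polynomials nonnegative on $[0,\infty)$. So they are also closed under positive mixtures and pointwise limits.

Write $f(i)=f(0)+\int(1+x+\dots+x^{i-1})\mu(dx)$, and approximate $\mu$ weakly by measures with compact support in $[0,1)$. This exhibits $f$ as a pointwise limit of sequences $c-s_i$, with $(s_i)$ a moment sequence. Thus $e^{-tf(i)}$ is a limit of the moment sequences $e^{-tc}\sum_q(ts_i)^q/q!$. It is bounded, so its measure lives on $[0,1]$.

It follows that $i\mapsto1/f(d+i)=\int_0^\infty e^{-tf(d+i)}dt$ is a moment sequence for each $d$. By concavity, $1\le f(N+i)/f(N)\le1+i/N$. Therefore
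\[
F(i)=\lim_{N\to\infty}f(N)^i\prod_{d<N}\frac{f(d)}{f(d+i)}
\]
is a moment sequence as well.
\end{proof}

\end{document}
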